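# Optimal Parity Exponents for Sliced-Wasserstein Regularizers: Lipschitz and Shallow ReLU Heads in Flat and Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A small sliced-Wasserstein distance between group representations limits the demographic parity gap of a downstream classifier. We determine how strong this limit is when the head is Lipschitz, its scores do not concentrate at the threshold, and the representations are bounded. We work in a fixed dimension $d\ge2$, on pullback Euclidean manifolds and on hyperbolic space with geodesic projections. For the quadratic regularizer $U$ and a head with one hidden layer of $m\ge2$ ReLU units, the gap is at most a constant times
$$\min\{(mU)^{1/(d+3)},\ U^{1/(d+4)}\}.$$
The second bound holds for every Lipschitz head. It replaces the exponent $1/(8d+8)$ recently proved in the flat case. We construct examples that attain this minimum for all small $U$, provided the Lipschitz and anti-concentration constants exceed fixed values. We also find the optimal exponents of the gap and of the width for every transport order $1\le p<\infty$. The bounds match up to constants, except for a logarithmic factor when $p>2$ and the head is narrow.

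## 1 Introduction

Fair representation learning penalizes a discrepancy between groups and relies on a theorem to turn a small penalty into fair decisions. Anonymous (2026) uses the Cartan–Hadamard Sliced-Wasserstein (CHSW) barycenter regularizer $U$ of order $p$. Theorem 4.4 of that paper states, on pullback Euclidean manifolds, that
$$\Delta_{\rm DP}\lesssim U^{1/(2(d+1)p^2)}.$$
On curved manifolds, the paper bounds only a soft gap, and only for heads of a special sliced form. Its experiments use a head with one hidden layer, which enters the soft bound through an unquantified approximation error.

We ask how far the hard-threshold guarantee can be improved, both for general Lipschitz heads and for one-hidden-layer heads with ReLU activation. Equivalently, how small can $U$ be when the parity gap is at least $\delta$? Table 1 gives the answer.

| Order | Number $m$ of hidden units | Smallest possible $U$ |
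|---|---|---|
| $1\le p\le2$ | $2\le m\le1/\delta$ | $\delta^{2p+d-1}\,m^{1-p}$ |
| $1\le p\le2$ | $m\ge1/\delta$, or any Lipschitz head | $\delta^{3p+d-2}$ |
| $p>2$ | $2\le m<m_*$ | $\delta^{2p+d-1}\,m^{-1-(d-1)(p-2)}$ |
| $p>2$ | $m_*\le m\le1/\delta$ | $\delta^{p(d+3)/2}\,m^{-p/2}$ |
| $p>2$ | $m\ge1/\delta$, or any Lipschitz head | $\delta^{p(d+4)/2}$ |

Table 1: Orders of magnitude for small $\delta$ under the assumptions of Theorems 4.3 and 5.2, with $m_*=\delta^{-(d-1)/(2d-3)}$. The third row holds up to a power of $\log(1/\delta)$, and the others up to constants.

The examples hide the group difference in thin layers along many flat pieces of the decision boundary. Each layer is visible from few directions. All the pieces lie in hyperplanes through one point, and both groups put most of their mass near that point. In the informative directions the projected densities are therefore large, and the quantiles hardly move. The point itself is far from the decision boundary, so anti-concentration still holds.

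**Contributions.** **(1)** We prove hard-threshold guarantees with explicit dependence on the width, in flat space and in hyperbolic space with geodesic projections (Theorem 4.3). **(2)** We construct heads and group distributions showing that all the exponents are optimal (Theorem 5.2). In particular, one hidden layer of width $1/\delta$ is as hard to certify as the whole Lipschitz class. **(3)** We show that a large order $p$ removes the dimension from the exponent of the sliced distance, but necessarily moves it into the exponent of the width (Section 5.2).

## 2 Related Work

**Sliced fairness regularizers.** The closest work is Anonymous (2026), whose regularizer and three assumptions we keep. The CHSW construction is due to Bonet et al. (2025), and its hyperbolic case to Bonet et al. (2023).

**Comparisons with the Wasserstein distance.** The existing guarantee combines $\Delta_{\rm DP}\lesssim W_1^{1/2}$ with a comparison inequality that goes back to Bonnotte (2013). Carlier et al. (2025) found the sharp comparison exponent for $p=1$. Further comparisons and lower bounds appear in Niles-Weed & Shkrob (2026), Letrouit & Mérigot (2026) and Zighem (2026). Those results do not involve a classifier. Inserting even the best Hölder comparison into the existing argument cannot give the optimal parity exponent (Remark 5.3). We claim no novelty for thin oscillating layers as a source of lower bounds, or for the comparison obstruction in that remark.

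**Tools.** We use a ridgelet reconstruction formula (Murata, 1996; Candès, 1999), the divergence-theorem method for Fourier transforms of polyhedra (see Brandolini et al., 1997), and the zone theorem (Edelsbrunner et al., 1993). Bounding transport through a common background density is standard (Peyre, 2018). Park & Slepčev (2023) develop such bounds for sliced distances.

## 3 Preliminaries

### 3.1 Problem Formulation

Fix $d\ge2$ and $1\le p<\infty$. The manifold $\mathcal M$, with origin $o$, is either a $d$-dimensional pullback Euclidean manifold or hyperbolic $d$-space of curvature $-1$. Let $P_\theta$ be the geodesic projection in direction $\theta$, and let $\lambda$ be the uniform probability measure on directions. For group distributions $\mu_0,\dots,\mu_{A-1}$, with $A\ge2$ and positive weights $\pi_s$ summing to one, set
$$\mathrm{CHSW}_p^p(\mu,\nu)=\int W_p^p\big((P_\theta)_\#\mu,(P_\theta)_\#\nu\big)\,d\lambda(\theta),\qquad U=\inf_\nu\sum_s\pi_s\,\mathrm{CHSW}_p^p(\mu_s,\nu).$$
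For a head $h:\mathcal M\to[0,1]$ and a threshold $\tau\in(0,1)$, the parity gap is
$$\Delta_{\rm DP}=\max_{s,s'}|\mu_s\{h\ge\tau\}-\mu_{s'}\{h\ge\tau\}|.$$

**Definition 3.1 (Admissible instance).** The head and the group distributions are *admissible* if:

1. $h$ is $L$-Lipschitz on $\mathcal M$;
2. $\mu_s\{|h-\tau|\le t\}\le2\rho t$ for all $s$ and all $t>0$;
3. every $\mu_s$ is supported in the closed ball $B(o,r)$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,p,r,L,\rho,\tau$ and $\pi_{\min}=\min_s\pi_s$. They never depend on the width, the network weights or the gap.

### 3.2 Coordinates and Heads

If the metric is pulled back by $\phi$, we use the coordinates $x=(\phi-\phi(o))/r$, so that $P_\theta=r\,\theta\cdot x$. In hyperbolic space, $x$ denotes the Klein coordinates divided by $\tanh r$. Then $P_\theta=\operatorname{artanh}(\tanh(r)\,\theta\cdot x)$ (Bonet et al., 2023).

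In both cases $B(o,r)$ becomes the closed unit ball $\mathbb B$. The coordinate map is Lipschitz on $\mathcal M$. Its inverse is defined and Lipschitz on $(1+c_0)\mathbb B$ for some $c_0\in(0,1]$. On $\mathbb B$, the projection $P_\theta$ is a fixed bi-Lipschitz function of $\theta\cdot x$. Hence $\mathrm{CHSW}_p\asymp\mathrm{SW}_p$ for measures on the ball, where $\mathrm{SW}_p$ is the Euclidean sliced distance in these coordinates. The triangle inequality and the choice $\nu=\mu_0$ then give
$$U\asymp\max_{s,s'}\mathrm{SW}_p^p(\mu_s,\mu_{s'}).\tag{1}$$
The same relation holds for the slice-wise training surrogate $\widetilde U$ (Anonymous, 2026, Proposition D.1 and Lemma D.2). All our results therefore apply to it too.

Write $t_+=\max\{t,0\}$. Let $\mathcal H_m$ be the class of heads
$$h=\operatorname{sigmoid}(u),\qquad u(x)=b_0+\sum_{l=1}^m c_l\,(w_l\cdot x+b_l)_+.$$
Let $\mathcal H_\infty$ be the class of all Lipschitz heads. For $2\le m\le\infty$ and $0<\delta\le1$, define
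$$M=\min\{m,1/\delta\},\qquad N=\begin{cases}M,&p\le2,\\ \min\{M^{d-1},\,M^{1/2}\delta^{-(d-1)/2}\},&p>2,\end{cases}$$
$$\Gamma(m,\delta)=\delta^{2p+d-1}M^{-1}N^{2-p}.$$
This is the quantity listed in Table 1.

### 3.3 Hyperplane Arrangements

**Proposition 3.2 (Zone theorem; Edelsbrunner et al., 1993).** *Consider an arrangement of $k$ hyperplanes in $\mathbb R^d$ and one further hyperplane $H$. For each $d$-dimensional cell that meets $H$, count its faces of all dimensions. The sum of these counts is $O_d(k^{d-1})$.*

## 4 Parity Guarantees

### 4.1 Reduction to Hyperplanes Through One Point

Fix an admissible instance with $h\in\mathcal H_m$. Label two groups attaining the gap by $0$ and $1$. Let $f=\mathbf 1_E$, where
$$E=\{x\in[-2,2]^d:\operatorname{sigmoid}(u(x))\ge\tau\}$$
if $m<\infty$, and $E=\{x\in(1+c_0)\mathbb B:h(x)\ge\tau\}$ otherwise.

We use the convention $\hat f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$. Take a nonzero real even function $g\in C_c^\infty(-\frac12,\frac12)$. Let $\psi$ be the $4d$-th derivative of $g*g$, so that $\hat\psi(\omega)=\omega^{4d}\hat g(\omega)^2$. For a scale $a>0$, define
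$$T_a(\theta,t)=\int\psi\Big(\frac{t-\theta\cdot y}{a}\Big)f(y)\,dy,\qquad T_a^*(\theta,t)=\sup_{t'\ne t}\frac{|T_a(\theta,t')-T_a(\theta,t)|}{|t'-t|},$$
$$I_q(a)=\sup_{x\in\mathbb B}\big\|\theta\mapsto T_a^*(\theta,\theta\cdot x)\big\|_{L^q(\lambda)}.$$

**Lemma 4.1.** *If $1/p+1/q=1$ and $0<\varepsilon\le1$, then*
$$\Delta_{\rm DP}\lesssim\varepsilon+\mathrm{SW}_p(\mu_0,\mu_1)\int_\varepsilon^\infty I_q(a)\,a^{-d-1}\,da.$$

Appendix A.1 contains the proof.

### 4.2 Dependence on the Width

**Lemma 4.2.** *We have $I_\infty(a)\lesssim1$ for all $a>0$. For $0<a\le1$,*
$$I_2(a)^2\lesssim a^{d-1}\min\{m,1/a\}.\tag{2}$$
*If moreover $m<\infty$, then*
$$I_1(a)\lesssim a^{d-1}m^{d-1}\log^{d+1}(2/a).\tag{3}$$

Appendix A.2 contains the proof. The decision boundary can have order $m^d$ flat pieces. Estimate (3) saves a factor $m$ because $I_1$ uses the same point $x$ in every direction.

**Theorem 4.3 (Guarantee).** *Let $2\le m\le\infty$ and $0<\delta\le1$. Every admissible instance with $h\in\mathcal H_m$ and $\Delta_{\rm DP}\ge\delta$ satisfies*
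$$U\gtrsim\Gamma(m,\delta)/\Lambda.$$
*Here $\Lambda=\log^{(d+1)(p-2)}(2/\delta)$ if $p>2$ and $m<m_*=\delta^{-(d-1)/(2d-3)}$. Otherwise $\Lambda=1$.*

*Proof.* Take $\varepsilon=c\delta$, with $c$ so small that the first term in Lemma 4.1 contributes at most $\delta/2$. Let $\varepsilon\le a\le1$.

For $p\le2$, use $I_q\le I_2^{2/q}I_\infty^{1-2/q}$. For $p>2$, use $I_q\le I_2^{2/p}I_1^{1-2/p}$. In the latter case, bound $I_1$ by (3) if $m<m_*$, and by $I_2$ otherwise. Every case gives
$$I_q(a)\lesssim a^{(d-1)/q}M^{1/p}N^{1-2/p}\Lambda^{1/p}.$$
The scales $a\ge1$ contribute $O(1)$ to the integral. Hence
$$\delta\lesssim\mathrm{SW}_p(\mu_0,\mu_1)\,\delta^{-1-(d-1)/p}M^{1/p}N^{1-2/p}\Lambda^{1/p}.$$
Raise this to the power $p$ and apply (1). □

## 5 Extremal Examples

### 5.1 Construction

Put $n=d-2$. Let $\eta\in(0,\frac14]$ be a small constant, depending only on $d$, which is chosen in Appendix A.3. The parameters are a small thickness $\varepsilon>0$ and integers $J,w$ with
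$$1\le w\le J\le\eta/\varepsilon,\qquad Jw^{2n}\varepsilon^{d-1}\le1.\tag{4}$$
There will be $w^n$ columns, indexed by $\mathbf i\in\{1,\dots,w\}^n$, each with $J$ layers. When $d=2$ there is one column, and sums over $1\le k\le n$ are empty.

**Slopes and offsets.** Draw independent uniform variables $\beta_{k,i}\in[0,1)$ for $1\le k\le n$ and $1\le i\le w$. Set
$$\phi_k(t)=\frac iw\Big(t-\frac iw\Big)+\frac{\beta_{k,i}}J\qquad\text{for }\Big|t-\frac iw\Big|\le\frac1{4w}.$$
Let $\phi_k$ vanish outside $(0,2)$, and interpolate linearly on the remaining intervals. Then $|\phi_k|\le2/w$, and $\phi_k$ is $O(1)$-Lipschitz with $O(w)$ affine pieces. Put $\Phi(y)=\sum_k\phi_k(y_k)$.

**The groups.** Fix a smooth probability density $\chi$ supported in $(-\frac14,\frac14)^{n+1}$. Fix $Z\in C_c^\infty(-1,1)$ with $Z(0)=1$ and with vanishing moments of orders $0,\dots,d+5$. Such a function exists because these linear functionals are independent.

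Use the projective coordinates $x=(y,z,1)/\zeta$, where $y\in\mathbb R^n$. Let $\sigma$ be the signed measure whose density in $(y,z,\zeta)$ is
$$\frac1J\sum_{\mathbf i}\sum_{j=1}^J\chi(wy-\mathbf i,\ \zeta-6d)\;Z'\Big(\frac{z-\Phi(y)-j/J}{\varepsilon}\Big).\tag{5}$$
The summands have disjoint supports. The measure has total mass zero and total variation $\varepsilon\|Z'\|_1$. On its support we have $|z|\le2d$, $|x|\le\frac12$ and $x_d>1/(7d)$.

Let $\nu$ be the probability measure on $\mathbb B$ with density proportional to $\varepsilon(\varepsilon+|x|)^{-d-1}$. Its normalizing constant is of order one. Using the positive and negative parts of $\sigma$, define
$$\mu_0=\sigma^-+(1-\sigma^-(\mathbb B))\,\nu,\qquad\mu_1=\sigma^++(1-\sigma^+(\mathbb B))\,\nu.$$
For small $\varepsilon$, both measures dominate $\nu/2$. Any further groups are copies of $\mu_1$.

**The head.** Let $S$ be the continuous $1$-periodic function that equals $t$ for $|t|\le\frac12-\eta$ and is affine on $[\frac12-\eta,\frac12+\eta]$. All its slopes have absolute value at least one. Define
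$$F_0(z)=\frac{S(Jz)}J\,\mathbf 1_{\{|z|\le14d\}},\qquad F_k(t)=\frac{S(J\phi_k(t))}J\quad(1\le k\le n).$$
Each of these functions is $O(1)$-Lipschitz, has $O(J)$ affine pieces, and is supported in $[-14d,14d]$.

Write such a function as $F(t)=\sum_lc_l(t-t_l)_+$, and put
$$\tilde F(t,x_d)=\sum_lc_l(t-t_lx_d)_+.$$
Compact support gives $\sum_lc_l(t-t_l)\equiv0$, so $\tilde F(-t,-x_d)=\tilde F(t,x_d)$. For $x_d>0$ we have $\tilde F=x_dF(t/x_d)$, whose gradient is $O(1)$. Thus $\tilde F$ is $O(1)$-Lipschitz everywhere. Set
$$u_0(x)=\tilde F_0(x_{d-1},x_d)-\sum_{k=1}^n\tilde F_k(x_k,x_d)-C_1\Big(\frac1{7d}-x_d\Big)_+.\tag{6}$$
Choose $C_1=C_1(d)$ so that $u_0\le-1$ on $\mathbb B\cap\{x_d\le1/(14d)\}$. The head is
$$h=\operatorname{sigmoid}\Big(u_0+\log\frac\tau{1-\tau}\Big).$$
It has at most $C_2J$ hidden units, where $C_2=C_2(d)$.

**Lemma 5.1.** *There are $L_0,\rho_0$, depending only on $d,r,\tau$, with the following property. For all sufficiently small $\varepsilon$ and all $J,w$ satisfying (4), some choice of the offsets gives an instance that is admissible with constants $L_0,\rho_0$ and satisfies*
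$$\Delta_{\rm DP}\gtrsim\varepsilon,\qquad U\lesssim\varepsilon^{2p+d-1}J^{-1}(Jw^n)^{2-p}.$$

Appendix A.3 contains the proof.

### 5.2 Main Results

**Theorem 5.2 (Optimality).** *There are $L_0,\rho_0,\delta_0>0$, depending only on $d,r,\tau$, such that the following holds. Let $L\ge L_0$, $\rho\ge\rho_0$, $2\le m\le\infty$ and $0<\delta\le\delta_0$. Then some admissible instance, with $h\in\mathcal H_m$ and absolutely continuous group distributions, satisfies*
$$\Delta_{\rm DP}\ge\delta,\qquad U\lesssim\Gamma(m,\delta).$$

*Proof.* Let $\varepsilon$ be a large constant times $\delta$. Suppose first that $m\ge C_2$. Take $J=\max\{1,\lfloor cM\rfloor\}$, with $c$ so small that $C_2J\le m$ and $J\varepsilon\le\eta$. Take $w=1$ if $p\le2$ or $d=2$. Otherwise take
$$w=\min\big\{J,\ \lfloor(J\varepsilon^{d-1})^{-1/(2n)}\rfloor\big\}.$$
Then (4) holds, $J\asymp M$ and $Jw^n\asymp N$. Lemma 5.1 gives the result. The remaining widths $2\le m<C_2$ are covered by a two-unit example at the end of Appendix A.3. □

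**The quadratic regularizer.** For $p=2$ we have $\Gamma=\max\{\delta^{d+3}/m,\ \delta^{d+4}\}$ and $\Lambda=1$. Solving for $\delta$ gives the bound in the abstract and its optimality.

**Higher orders.** For $p\ge d$ and finite $m$, Theorem 4.3 implies
$$\Delta_{\rm DP}\lesssim\big(m^{d-1}U^{1/p}\big)^{1/3}.$$
Indeed, $M^{1/p}N^{1-2/p}\le m^{d-1}$, and the strict inequality $2+(d-1)/p<3$ absorbs the logarithm. The exponent of the distance $U^{1/p}$ no longer depends on $d$.

The price is paid in the width. By Theorem 5.2, certifying a gap below $\delta$ for $m<m_*$ and $p>2$ requires $U^{1/p}$ to shrink like $m^{-(1+(d-1)(p-2))/p}$. This exponent tends to $-(d-1)$ as $p\to\infty$. For general Lipschitz heads, raising $p$ beyond $2$ does not improve the exponent of the distance.

**Remark 5.3 (Passing through $W_1$ loses a power).** Put $\gamma=2+(d-2)/\min\{p,2\}$. For Lipschitz heads, the optimal guarantee is $\Delta_{\rm DP}\lesssim\mathrm{SW}_p^{1/(1+\gamma)}$.

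Our example with $m=\infty$ has $W_1\gtrsim\delta^2$, by the inequality $\Delta_{\rm DP}\le2\sqrt{2\rho LW_1}$ of Anonymous (2026, Appendix C.2). Multiply $\sigma$ by $c/\delta$ for a small constant $c$. Both $W_1$ and the bound on $\mathrm{SW}_p$ given by (9) below scale linearly. The new pair therefore has $W_1\gtrsim\delta$ and $\mathrm{SW}_p\lesssim\delta^\gamma$.

Thus any comparison $W_1\lesssim\mathrm{SW}_p^\alpha$ on the ball has $\alpha\le1/\gamma$. It yields a parity exponent of at most $1/(2\gamma)$, which is smaller than $1/(1+\gamma)$.

## 6 Conclusions

Under the assumptions of Anonymous (2026), the optimal exponent of $U$ for Lipschitz heads is $1/(3p+d-2)$ when $p\le2$, and $2/(p(d+4))$ when $p\ge2$. The same exponents hold in hyperbolic space with geodesic projections. Restricting the head to one hidden ReLU layer improves the guarantee only while its width is below the reciprocal of the target gap. Table 1 quantifies that improvement.

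## A Methodology Details

Throughout, $\langle t\rangle=1+|t|$.

### A.1 Proof of Lemma 4.1

**A reconstruction formula.** Let $\Psi(x)=c\int\psi(\theta\cdot x)\,d\lambda(\theta)$. Fourier inversion in polar coordinates shows that $\hat\Psi(\xi)$ is a positive multiple of $|\xi|^{1-d}\hat\psi(|\xi|)$. Choose $c>0$ so that $\int_0^\infty\hat\Psi(a\xi)\,da/a=1$ for $\xi\ne0$. Define $\varphi$ by
$$\hat\varphi(\xi)=\int_1^\infty\hat\Psi(a\xi)\,\frac{da}a\quad(\xi\ne0),\qquad\hat\varphi(0)=1.$$
Near zero, $1-\hat\varphi$ is $|\xi|^{3d+1}$ times a smooth function. Thus $\hat\varphi\in C^{d+2}$, and its derivatives decay rapidly. It follows that $|\varphi(x)|\lesssim\langle x\rangle^{-d-2}$ and $\int\varphi=1$. With $\varphi_\varepsilon=\varepsilon^{-d}\varphi(\cdot/\varepsilon)$, Fubini's theorem gives
$$f*\varphi_\varepsilon(x)=c\int_\varepsilon^\infty\!\!\int T_a(\theta,\theta\cdot x)\,d\lambda(\theta)\,a^{-d-1}\,da.\tag{7}$$

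**The smoothing error.** Let $x\in\mathbb B$ and $|y|\le c_0$. If $f(x-y)\ne f(x)$, then $|h(x)-\tau|\lesssim|y|$. Anti-concentration therefore gives
$$\mu_s\{x:f(x-y)\ne f(x)\}\lesssim|y|.$$
This bound is trivial for $|y|>c_0$. Integrating against $|\varphi_\varepsilon(y)|$ yields $\|f*\varphi_\varepsilon-f\|_{L^1(\mu_s)}\lesssim\varepsilon$.

**The transport term.** For each $\theta$, couple the laws of $\theta\cdot x$ under $\mu_0$ and $\mu_1$ by their quantile functions. This coupling is optimal. By definition,
$$|T_a(\theta,t)-T_a(\theta,t')|\le T_a^*(\theta,t)\,|t-t'|.$$
Hölder's inequality over the direction and the coupling gives
$$\Big|\iint T_a(\theta,\theta\cdot x)\,d(\mu_0-\mu_1)\,d\lambda\Big|\le\mathrm{SW}_p\,\|T_a^*(\theta,\theta\cdot x)\|_{L^q(\lambda\otimes\mu_0)}\le\mathrm{SW}_p\,I_q(a).$$
Integrate this bound as in (7) and add the smoothing error. □

### A.2 Proof of Lemma 4.2

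**The $L^\infty$ bound.** A slab of width $2a$ meets $E$ in volume $O(a)$. Hence $|\partial_tT_a|\lesssim1$, and $I_\infty(a)\lesssim1$.

**The $L^2$ bound.** Fourier inversion in $t$ gives
$$\sup_t|\partial_tT_a(\theta,t)|\le G_f(\theta):=\int_{\mathbb R}a|\omega|\,\hat\psi(a\omega)\,|\hat f(\omega\theta)|\,d\omega.$$
Apply Cauchy–Schwarz with the weight $|\omega|^{d-1}\min\{1,a^2\omega^2\}$, and integrate over $\theta$:
$$\int G_f^2\,d\lambda\lesssim a^{d-2}\int|\hat f(\xi)|^2\min\{1,a^2|\xi|^2\}\,d\xi\lesssim a^{d-2}\sup_{|y|\le a}\|f(\cdot-y)-f\|_2^2.$$
The last step uses Plancherel's theorem and the fact that the average of $|e^{iy\cdot\xi}-1|^2$ over $|y|\le a$ is comparable to $\min\{1,a^2|\xi|^2\}$.

The supremum is always $O(1)$. If $m<\infty$, every line meets $E$ in at most $m+1$ intervals, so the supremum is also $O(ma)$. This proves (2).

The proof of (3) takes four steps.

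**Step 1: A triangulation.** For fixed $a$, the quantity $I_1(a)$ is continuous in $f\in L^1$. We may therefore lower the threshold slightly, to a value whose level set is null, and then perturb the network. In this way we may assume two things. The $m$ kink hyperplanes and the $2d$ facet hyperplanes of the cube form an arrangement in which each vertex lies on exactly $d$ hyperplanes. Also, no vertex lies on the threshold level set.

The logit is affine on each cell $C$ inside the cube. Thus $E\cap C$ is empty or a simple polytope. Its vertices are vertices of $C$ or points on edges of $C$, with at most one new vertex per edge. Its barycentric subdivision has $d!$ simplices per vertex.

These subdivisions decompose $E$ into simplices with disjoint interiors. By Proposition 3.2, almost every hyperplane meets $O(m^{d-1})$ of them.

**Step 2: Fourier estimates for a simplex.** For $R\ge2$ and any simplex $\Sigma\subset\mathbb R^k$ of diameter $O(1)$, with $k\le d$,
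$$\int_{|\xi|\le R}|\hat{\mathbf 1}_\Sigma(\xi)|\,d\xi\lesssim\log^kR.$$
We prove this by induction, the case $k=0$ being trivial. The region $|\xi|\le1$ contributes $O(1)$. Elsewhere, the divergence theorem gives
$$|\hat{\mathbf 1}_\Sigma(\xi)|\le|\xi|^{-1}\sum_F|\hat{\mathbf 1}_F(\xi_F)|\le2\sum_F\langle\xi_F^\perp\rangle^{-1}|\hat{\mathbf 1}_F(\xi_F)|.$$
Here $F$ ranges over the facets, and $\xi_F,\xi_F^\perp$ are the tangential and normal components of $\xi$. Integration in the normal component adds one logarithm, which completes the induction.

Now let $\Sigma\subset[-2,2]^d$ have diameter $\ell$, and let $|e|\lesssim1$. We claim that
$$\int_{|\xi|\le R}\frac{|\hat{\mathbf 1}_\Sigma(\xi)|}{\langle e\cdot\xi\rangle}\,d\xi\lesssim\min\{1,\ \ell R,\ \ell/|e|\}\,\log^dR.\tag{8}$$
The first bound was just proved. When $\ell R\le1$, the second follows from $|\hat{\mathbf 1}_\Sigma|\lesssim\ell^d$.

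For the third, take the first coordinate along $e$. Each section of $\Sigma$ perpendicular to $e$ splits into $O(1)$ simplices of dimension $d-1$. The sections occupy an interval of length at most $\ell$. For fixed $\xi_1$, the integral of $|\hat{\mathbf 1}_\Sigma|$ over the remaining coordinates is therefore $O(\ell\log^{d-1}R)$. Finally, $\int_{-R}^R\langle|e|\xi_1\rangle^{-1}d\xi_1\lesssim|e|^{-1}\log R$. This proves (8).

**Step 3: The contribution of one simplex.** Let $T_{a,\Sigma}$ and $G_\Sigma$ denote $T_a$ and $G_f$ for $f=\mathbf 1_\Sigma$. Between consecutive projections of the vertices, the volume of $\Sigma\cap\{\theta\cdot y=t\}$ is a polynomial in $t$ of degree at most $d-1$. Since $\psi$ annihilates such polynomials, $T_{a,\Sigma}(\theta,\cdot)$ is supported within distance $a$ of the projected vertices. Its derivative is bounded by $G_\Sigma(\theta)$. Therefore
$$T_{a,\Sigma}^*(\theta,\theta\cdot x)\lesssim G_\Sigma(\theta)\sum_{v\text{ vertex of }\Sigma}\Big\langle\frac{\theta\cdot(x-v)}a\Big\rangle^{-1}.$$
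Fix $v$, put $e=x-v$, and change variables to $\xi=\omega\theta$. We use the inequality $\langle t/b\rangle^{-1}\le\langle b\rangle/\langle t\rangle$ with $b=a|\xi|$. The vanishing of $\hat\psi$ at zero and its rapid decay then give
$$\int\frac{G_\Sigma(\theta)}{\langle\theta\cdot e/a\rangle}\,d\lambda\lesssim a^{d-1}\int\frac{|\hat{\mathbf 1}_\Sigma(\xi)|}{\langle a\xi\rangle^2\langle e\cdot\xi\rangle}\,d\xi\lesssim a^{d-1}\min\Big\{1,\frac\ell{|e|+a}\Big\}\log^d(2/a).$$
The last step sums (8) over $R=2^{j+1}/a$, $j\ge0$, with weights $O(2^{-2j})$.

**Step 4: Summation.** Fix $x\in\mathbb B$. Divide the pairs $(\Sigma,v)$ into $O(\log(2/a))$ classes according to the dyadic number $b$ with $b\le|x-v|+a<2b$.

Fix a class. Each of its simplices has an edge at $v$ of length at least $\ell_\Sigma/2$. It therefore contains a segment of length $\min\{\ell_\Sigma/2,b\}$ inside $B(x,3b)$. Draw a hyperplane with a uniform normal and with signed distance from $x$ uniform in $[-3b,3b]$. It crosses that segment with probability $\gtrsim\min\{1,\ell_\Sigma/b\}$.

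Taking expectations in Step 1 shows that the sum of $\min\{1,\ell_\Sigma/b\}$ over the class is $O(m^{d-1})$. Since $T_a^*\le\sum_\Sigma T_{a,\Sigma}^*$, Step 3 now gives (3). □

### A.3 Proof of Lemma 5.1

**Admissibility.** The function $u_0$ and the coordinate map are $O(1)$-Lipschitz, so $h$ is too. The supports lie in $\mathbb B$.

For $t<1$, the set $\mathbb B\cap\{|u_0|\le t\}$ lies in $\{x_d>1/(14d)\}$. In that part of the ball, the restriction of $u_0$ to a line parallel to the $(d-1)$-th axis has $O(J)$ affine pieces. All their slopes have absolute value at least one. The set therefore has volume $O(Jt)$.

In the same region, both group densities are $O(1/J+\varepsilon)=O(1/J)$. Hence $\mu_s\{|u_0|\le t\}\lesssim t$, a bound that is trivial for $t\ge1$. Since $u_0=O(1)$ on $\mathbb B$, we have $|h-\tau|\asymp|u_0|$ there. This proves anti-concentration for every choice of the offsets.

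**The parity gap.** Fix $y$ and $\zeta$ in a column, and fix a layer $j$. Let $\omega_k\in[-\frac12,\frac12)$ be congruent to $J\phi_k(y_k)$ modulo one. These variables are independent and uniform. At $z=\Phi(y)+j/J+\varepsilon t$, with $|t|\le1$, formula (6) gives
$$J\zeta\,u_0=S\Big(\sum_k\omega_k+J\varepsilon t\Big)-\sum_kS(\omega_k).$$
By (5), the quantity $\sigma\{u_0<0\}/\varepsilon$ is an average over $(y,\zeta,j)$, with nonrandom weights, of
$$V=\int_{-1}^1Z'(t)\,\mathbf 1\{u_0<0\}\,dt.$$

Outside an event of probability at most $2d\eta$, every $|\omega_k|$ is at most $\frac12-\eta$, and $\sum_k\omega_k$ is at distance at least $2\eta$ from $\frac12+\mathbb Z$. In that case $J\zeta u_0=J\varepsilon t-l$, where $l$ is the integer nearest to $\sum_k\omega_k$. Thus $V=Z(0)=1$ if $l=0$, and $V=0$ otherwise.

The event $l=0$ contains the event that every $|\omega_k|<1/(2d)$. Consequently,
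$$\mathbb EV\ge d^{-n}-2d\eta\,(1+\|Z'\|_1).$$
Fix $\eta$ so that this is at least $d^{-n}/2$. Since $|V|\le\|Z'\|_1$, we obtain
$$\Delta_{\rm DP}\ge\sigma\{u_0<0\}\ge d^{-n}\varepsilon/4$$
with probability at least a positive constant depending only on $d$.

**From transport to half-spaces.** Let $D(\theta,t)=\sigma\{x:\theta\cdot x\le t\}$. It vanishes for $|t|>\frac12$. For $|t|\le\frac12$, direct integration shows that every projection of $\nu$ has density $\gtrsim\varepsilon^{-1}\langle t/\varepsilon\rangle^{-2}$.

Fix $\theta$. For $v\in[0,1]$, let $\varrho_v$ and $Q_v$ be the density and the quantile function of the projection of $(1-v)\mu_0+v\mu_1$. The density is continuous and positive on $(-1,1)$, so
$$\partial_vQ_v=-D(\theta,Q_v)/\varrho_v(Q_v).$$
Jensen's inequality and a change of variables give
$$\|Q_1-Q_0\|_p^p\le\int_0^1\!\!\int|D(\theta,t)|^p\varrho_v(t)^{1-p}\,dt\,dv.$$
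Therefore
$$\mathrm{SW}_p^p(\mu_0,\mu_1)\lesssim\varepsilon^{p-1}\iint|D(\theta,t)|^p\langle t/\varepsilon\rangle^{2p-2}\,dt\,d\lambda(\theta).\tag{9}$$

**The contribution of one layer.** Define $\Omega(\alpha,t)=\int\chi(\xi)Z(\alpha\cdot\xi+t)\,d\xi$. We claim that
$$|\Omega(\alpha,t)|\lesssim(1+|\alpha|+|t|)^{-d-6}.\tag{10}$$
The function is bounded, and it vanishes unless $|t|\lesssim\langle\alpha\rangle$. For $|\alpha|\ge1$, let $\chi_\alpha$ be the marginal of $\chi$ in direction $\alpha/|\alpha|$. Then
$$\Omega(\alpha,t)=|\alpha|^{-1}\int\chi_\alpha\Big(\frac{t'-t}{|\alpha|}\Big)Z(t')\,dt'.$$
The derivatives of $\chi_\alpha$ are bounded uniformly in $\alpha$. Taylor expansion at $t'=0$ and the vanishing moments of $Z$ give (10).

By symmetry, it suffices to consider $\theta_{d-1}>0$. In the projective coordinates, the half-space $\{\theta\cdot x\le t\}$ becomes $\{z\le\mathbf a\cdot y+b+\kappa(\zeta-6d)\}$, where
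$$\mathbf a=-\frac{(\theta_1,\dots,\theta_n)}{\theta_{d-1}},\qquad\kappa=\frac t{\theta_{d-1}},\qquad b=-\frac{\theta_d}{\theta_{d-1}}+6d\kappa.$$
We have $|t|\le|\kappa|$. Also, $dt\,d\lambda$ is a constant times $\theta_{d-1}^{d+1}\,d\mathbf a\,db\,d\kappa$, and $\theta_{d-1}\le1$.

Put $K=Jw^n$ and $\beta_{\mathbf i}=\sum_k\beta_{k,i_k}$. Layer $(\mathbf i,j)$ contributes to $D$ exactly
$$\frac\varepsilon K\,\Omega\left(\Big(\frac{\mathbf a-\mathbf i/w}{\varepsilon w},\frac\kappa\varepsilon\Big),\ \frac{b+\mathbf a\cdot\mathbf i/w-(\beta_{\mathbf i}+j)/J}\varepsilon\right).$$
By (10), $|D|\lesssim(\varepsilon/K)\langle\kappa/\varepsilon\rangle^{-4}X$, where $X=\sum_{\mathbf i}A_{\mathbf i}B_{\mathbf i}$ and
$$A_{\mathbf i}=\Big\langle\frac{\mathbf a-\mathbf i/w}{\varepsilon w}\Big\rangle^{-d},\qquad B_{\mathbf i}=\sum_{j=1}^J\Big\langle\frac{b+\mathbf a\cdot\mathbf i/w-(\beta_{\mathbf i}+j)/J}\varepsilon\Big\rangle^{-2}.$$
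After integration over $\kappa$, the right side of (9) is at most a constant times
$$\varepsilon^{2p}K^{-p}\iint X^p\,d\mathbf a\,db.\tag{11}$$

**Overlaps between layers.** We show that, for each fixed integer $k\ge1$,
$$\mathbb E\iint X^k\,d\mathbf a\,db\lesssim_k Jw^{2n}\varepsilon^{d-1}.\tag{12}$$
Fix $\mathbf a$ and a tuple $(\mathbf i_1,\dots,\mathbf i_k)$. Regard the differences $\beta_{\mathbf i_l}-\beta_{\mathbf i_1}$ as integer linear forms in the offsets. Choose $\mathcal B\subset\{2,\dots,k\}$ so that the forms indexed by $\mathcal B$ are a basis of their span. Modulo one, these forms are independent and uniform, because every nontrivial joint Fourier coefficient vanishes.

In $\int\prod_lB_{\mathbf i_l}\,db$, expand the first factor into its $J$ terms. For each term, translate $b$ so that the term becomes $\langle b/\varepsilon\rangle^{-2}$. Every other factor is then at most $H(t_l+\beta_{\mathbf i_1}-\beta_{\mathbf i_l})$, where $t_l$ is not random and
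$$H(t)=\sum_{j\in\mathbb Z}\Big\langle\frac{t-j}{J\varepsilon}\Big\rangle^{-2}.$$
This function is $1$-periodic, is $O(1)$, and has mean $2J\varepsilon$. Bound the factors outside $\mathcal B$ by a constant, and use independence for those in $\mathcal B$. This gives
$$\mathbb E\int\prod_lB_{\mathbf i_l}\,db\lesssim_k(J\varepsilon)^{1+|\mathcal B|}.$$

Once $\mathbf i_1$ and the indices in $\mathcal B$ are fixed, every other index has at most $k^n$ possible values. Indeed, each of its coordinates must already occur in the same position of a fixed index. Otherwise its form would involve a new offset and would lie outside the span. Since $A_{\mathbf i}\le1$, summing over tuples gives
$$\mathbb E\int X^k\,db\lesssim_k\sum_{l=1}^k\Big(J\varepsilon\sum_{\mathbf i}A_{\mathbf i}\Big)^l.$$
Because $d>n$, we have $\sum_{\mathbf i}A_{\mathbf i}\lesssim\max\{1,\varepsilon w^2\}^n$. By (4), the expression in parentheses is $O(1)$. The whole sum is therefore $O_k(J\varepsilon\sum_{\mathbf i}A_{\mathbf i})$. Finally, $\int A_{\mathbf i}\,d\mathbf a\lesssim(\varepsilon w)^n$, which proves (12).

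**Choosing the offsets.** Use $X^p\le X+X^{\lceil p\rceil}$ and $Jw^{2n}=K^2/J$. By (12), the expectation of (11) is
$$O\big(\varepsilon^{2p+d-1}J^{-1}K^{2-p}\big).$$
The lower bound on the parity gap holds with probability bounded away from zero. Markov's inequality therefore gives a choice of offsets for which both bounds hold. Equations (9) and (1) complete the proof. □

**The two-unit example.** Take $J=w=1$, replace every $\phi_k$ by zero, and use
$$u_0(x)=(x_{d-1}+1)_+-1-28d\Big(\frac1{7d}-x_d\Big)_+.$$
The admissibility argument is unchanged. On the support of $\sigma$ we have $u_0=z/\zeta$, so the gap equals $\varepsilon$. There is one layer, for which $X=\langle\mathbf a/\varepsilon\rangle^{-d}\langle(b+\mathbf a\cdot\mathbf i-1)/\varepsilon\rangle^{-2}$. Bound (11) gives $U\lesssim\varepsilon^{2p+d-1}$. For $2\le m<C_2$ and $\varepsilon\asymp\delta$, this is comparable to $\Gamma(m,\delta)$, as Theorem 5.2 requires.

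## B Limitations

The logarithmic gap in the third row of Table 1 remains open. The constants depend on the dimension and the radius, and we have not optimized them. In hyperbolic space, the width-dependent results concern networks that act on Klein coordinates, while the result for Lipschitz heads is coordinate-free. We do not treat horospherical projections on curved spaces or the affine-invariant metric on positive-definite matrices. All statements concern population regularizers in the worst case, and we do not claim that training produces the extremal examples.
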